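# Exact Relevance and Exposure for Diversification in Two Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items in a time-dependent pool can be redundant in two ways, for example by similar content and by nearby arrival times. Cover trees and the greedy max-min algorithm control one distance only. We prove a metric version of the Birkhoff–von Neumann theorem that controls two. Prescribe display probabilities that sum to $k$, such that every ball of radius $5000r$ in either metric has total probability at most one. Then some lottery over sets of exactly $k$ items has exactly these probabilities, and each of its sets is $r$-separated in both metrics. The ball condition is necessary up to the constant, and the metrics are arbitrary. For any relevance scores, the proof finds in quasi-polynomial time $k$ items that lose a constant factor in diversity and nothing in relevance. A linear program estimates the optimal diversity in polynomial time. We also show that the theorem fails for three metrics, and that its non-bipartite analogue, a metric version of Edmonds' matching polytope theorem, is false for every constant.

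## 1 Introduction

Recommender and search systems have to show a few items that are relevant and do not repeat each other. Max-min diversification formalizes the second requirement. The greedy max-min algorithm (GMM) approximates it within the optimal factor 2 [17]. Drosou and Pitoura [5] used cover trees to handle changing pools. Marienwald, Pronobis, Müller and Nakajima [12] determined the exact worst-case factors of these methods, and factor $2+\varepsilon$ was later reached dynamically in doubling metrics [15].

The application in [12] points to a harder question. There, prototypes are collected from a Markov chain of images, in which samples close in time are correlated. One would like prototypes that are far apart both as images and in time. The same need arises when a selection must be diverse before and after an embedding is updated.

**Definition 1 (Two-metric diversification).** Let $V$ be a set of $n$ items with two pseudometrics $d_1,d_2$, which may take the value $\infty$. A set $S\subseteq V$ is *$r$-separated* if $d_1(u,v)>r$ and $d_2(u,v)>r$ for all distinct $u,v\in S$. Its diversity is
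$$div(S)=\min_{u\ne v\in S}\min\{d_1(u,v),d_2(u,v)\}.$$
The goal is a set of $k$ items with the largest diversity $d^*$.

The two metrics can be rescaled independently, so a common threshold loses no generality.

Two further requirements come with repeated use of such a selection. Items have *relevance* scores, whose sum should be large. Items may also be owed a prescribed *exposure*, that is, a probability of being shown. If both metrics are partitions, separated sets are bipartite matchings, and the Birkhoff–von Neumann theorem settles both requirements. It is used for exposure in rankings in [18].

We show that this theorem survives for two arbitrary metrics, at the cost of an absolute constant in the radius. Cardinality, relevance and exposure are all preserved exactly. To our knowledge, no constant-factor guarantee was previously known for two general metrics, even without relevance or exposure. We make no attempt to optimize the constant.

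## 2 Background

Write $B_i(c,L)=\{v\in V:d_i(c,v)\le L\}$ for $c\in V$, and call it a ball on *side* $i$. For a vector $x$, put $x(S)=\sum_{v\in S}x_v$. Define
$$P(L)=\{x\in\mathbb R_{\ge0}^V:\ x(B)\le1\text{ for every ball $B$ of radius $L$ on either side}\}.$$
A $2L$-separated set meets each such ball at most once. So the marginals of any lottery over $2L$-separated sets lie in $P(L)$.

### 2.1 One Metric

A cover tree layer is both separated and covering, and the analysis in [12] plays these two properties against each other. The weighted form of this argument is folklore.

**Proposition 1.** If $d_1=d_2$ and $w\ge0$, some $r$-separated set $S$ has $w(S)\ge w\cdot x$ for all $x\in P(r)$.

To see this, scan the items by decreasing weight, and keep an item if it is farther than $r$ from all items kept so far. Every item is then within $r$ of a kept item that is at least as heavy.

### 2.2 Two Metrics

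With two metrics, the greedy scan can lose half of the weight, as it does for matchings. One could instead take a cover tree layer in each metric and match the resulting cells. But two matched items may touch across a cell boundary, and deleting the boundaries loses items. Boundaries are the main obstacle below.

### 2.3 Earlier Work

Fair max-min diversification [14] prescribes a quota for each of $m$ groups. It is the special case in which $d_2$ is a partition: copy each item once for each slot of its group, and let $d_2$ be $0$ within a slot and $\infty$ otherwise. The ball constraints for that problem are due to Addanki et al. [1]. Mestre, Trinh and Wirth [13] showed that their integrality gap is 4 and rounded them in time $2^{O(k)}\mathrm{poly}(n)$. Mahabadi, Narayanan and Sivashankar [11] obtained factor 6 in time $2^{O(m2^m)}\mathrm{poly}(n)$.

The closest result for two general metrics is by DeBiasio, Girão, Haxell and Stein [4]. They cover a 2-edge-coloured graph of independence number $\alpha$ by $\alpha$ monochromatic subgraphs of diameter at most $8\alpha^2+12\alpha+6$. That statement is unweighted, and its distance scale grows with the solution size.

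Our subroutine for one metric and one partition builds on known ideas. It uses Haxell's augmenting argument [9], arranged in growing layers as in [16]. Weighted independent transversals were studied by Aharoni, Berger and Ziv [2], and our reduction to the unweighted case adapts that of Graf, Harris and Haxell [8]. The new steps are Lemmas 1 and 2 and their combination across scales.

## 3 Theoretical Analysis

**Theorem 1 (Exact exposure).** Let $r>0$.

1. Every $x\in P(2500r)$ is the vector of marginals of a distribution over $r$-separated sets.
2. Every $x\in P(5000r)$ with $x(V)=k\in\mathbb N$ is the vector of marginals of a distribution over $r$-separated sets of size exactly $k$.

**Theorem 2 (Exact relevance).** Let $w:V\to\{0,\dots,W\}$, and suppose that some set of $k$ items is $10^4r$-separated. In deterministic time $n^{O(\log n)}\mathr{poly}(W)$ one can find an $r$-separated set $S$ of $k$ items such that $w(S)\ge w(O)$ for every $10^4r$-separated set $O$ of $k$ items.

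**Corollary 1.** Two-metric diversification has a $10^4$-approximation in time $n^{O(\log n)}$. The value $d^*$ can be estimated within a factor $10^4$ in polynomial time.

All three follow from a comparison with the linear program. Rescale so that $r=1$, fix $w:V\to\{0,\dots,W\}$, and put
$$f(L)=\max\{w\cdot x:x\in P(L)\}.$$
The function $f$ is nonincreasing. Our first lemma improves a well-separated set by spending its spare separation.

**Lemma 1 (Improvement).** Given a 5-separated set $M$, one can find in time $\mathrm{poly}(n,W)$ a 1-separated set $S$ with
$$w(S)\ge w(M)+\tfrac1{12}\big(f(4)-w(M)\big).$$

We give a sketch; the proof is in Appendix D. Place small cells around the items of $M$ and run the Hungarian method. Whenever it uses a location outside the cells, discard the competing items near that location. Their dual cost is at most twice the weight gained. The resulting matching may contain conflicts at cell boundaries, but a quarter of its gain can be realized without them.

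Our second lemma produces a well-separated set. Its loss depends only on how much $f$ drops between two scales.

**Lemma 2 (Rounding).** For $L\ge4$, one can find in time $n^{O(\log n)}\mathrm{poly}(W)$ a 5-separated set $M$ with
$$w(M)\ge 2f(5L)-f(L)-\tfrac12 .$$

The proof is in Appendix C. It compares an optimal primal solution at radius $5L$ with an optimal dual solution at radius $L$. If their values are close, most of the dual weight sits on isolated cells of mass close to one. The cells of each side can then be served by a subroutine that handles one metric and one partition. The two partial solutions are merged by a fixed-point argument.

Neither lemma is lossless. The point is that a large drop of $f$, which hurts Lemma 2, helps Lemma 1.

**Theorem 3.** One can find in time $n^{O(\log n)}\mathrm{poly}(W)$ a 1-separated set of weight at least $f(2500)-\tfrac12$.

*Proof.* Put $L_j=4\cdot5^j$, so that $L_0=4$ and $L_4=2500$. For $j=0,1,2,3$, obtain $M_j$ from Lemma 2 with $L=L_j$, and apply Lemma 1 to it. Let $\nu$ be the largest weight among the four resulting sets, and put $h_j=f(L_j)-\nu$.

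Lemma 1 gives $h_0\le11(\nu-w(M_j))$. Lemma 2 gives $\nu-w(M_j)\le h_j-2h_{j+1}+\frac12$. Hence
$$h_j-2h_{j+1}\ge \frac{h_0}{11}-\frac12\qquad(j=0,1,2,3).$$
Multiplying by $2^j$ and summing yields $16h_4+\frac4{11}h_0\le\frac{15}2$. Since $h_0\ge h_4$, we get $h_4\le\frac12$. ∎

Appendix E derives Theorems 1 and 2 and Corollary 1 from Theorem 3. Fixing the cardinality costs one more factor 2 in the radius.

## 4 Tightness of Performance Bounds

Some loss in the radius is unavoidable. The instance in [13, Lemma 8] shows that 2500 in Theorem 1 cannot be replaced by a number below 2. Approximating $d^*$ within a factor below 2 is NP-hard already for one metric [17].

The number of metrics is best possible.

**Proposition 2.** With three metrics, the analogue of Theorem 1 fails for every constant, and approximating $d^*$ within any finite factor is NP-hard.

*Proof.* Let the items be triples. Let $d_i$ be $0$ if two triples agree in coordinate $i$, and $\infty$ otherwise. Deciding whether $d^*>0$ is three-dimensional matching. For the triples $000,011,101,110$, the vector $x\equiv\frac12$ satisfies all ball constraints and has mass 2. Yet no two of these triples are separated. ∎

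It also matters that the two metrics are kept apart. Suppose instead that each item is a pair of points in a single metric space, and that all points of the selected pairs must be far apart. This is the non-bipartite version of our problem. By analogy with Edmonds' theorem [6], one would expect ball constraints and odd-set constraints to suffice. They do not.

**Proposition 3.** For every integer $L\ge1$ there are a metric space, a family of pairs, an integer $N$ and a vector $x\ge0$ on the pairs with the following properties.

1. The endpoints in any ball of radius $L$ have total mass at most 1.
2. The pairs contained in the union of any $2t+1$ balls of radius $L$ have total mass at most $t$.
3. The total mass is at least $N+1$, but no $N+1$ pairs have all their endpoints at mutual distance greater than 1.

The construction is in Appendix F.

## 5 Application to Sample Streams

Consider the image sampler of [12]. Let $d_1$ compare images, and let $d_2$ be a multiple of the difference between sampling times. With a quality score as $w$, Theorem 2 selects $k$ prototypes that are spread in content and in time. Their total quality is at least that of the best selection with a constant factor more spread.

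If prototypes are displayed repeatedly, rare samples should appear more often than common ones. The following rule can always be met exactly.

**Corollary 2.** Put $n_v=\max_{i}|B_i(v,5000r)|$. There is a lottery over $r$-separated sets that contains each item $v$ with probability exactly $1/n_v$.

*Proof.* If $v$ lies in a side-$i$ ball $B$ of radius $2500r$, then $B\subseteq B_i(v,5000r)$, so $n_v\ge|B|$. Thus $(1/n_v)_{v\in V}\in P(2500r)$, and Theorem 1 applies. ∎

## 6 Conclusion

Up to a constant in the radius, ball constraints describe exactly which exposures are compatible with diversity in two metrics. They therefore also determine the attainable relevance. The statement extends neither to three metrics nor, with the usual odd-set constraints, to pairs in one metric.

Three limitations remain. The constant is large. The algorithm is quasi-polynomial, although Lemma 3 is its only step that is not polynomial in $n$ and $W$. Finally, we recompute the selection when the pool changes, and we give no bound on update time comparable to that of cover trees.

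## A Separated Transversals

In Appendices A and B there is one pseudometric, and separation refers to it alone. A *transversal* contains one point of each class, and a *partial transversal* contains at most one.

**Lemma 3.** Let $T_1,\dots,T_m$ be disjoint nonempty classes with $n$ points in total, and let $\rho>0$. In time $m^{O(\log m)}\mathrm{poly}(n)$ one can find either a $\rho$-separated transversal, or sets $J\subseteq[m]$, $X$ and $Y$ such that:

- $|X|\le|J|-1$, and every point of $\bigcup_{c\in J}T_c$ is within $2\rho$ of $X$;
- $Y$ is $\rho$-separated, consists of $|J|-1$ points from distinct classes in $J$, and each of its points is within $\rho$ of $X$.

*Proof.* Add the classes one at a time. Let $M$ be a $\rho$-separated transversal of the earlier classes, and call the new class the *root*.

We maintain layers $X_1,\dots,X_\ell$ of *listed* points, which are pairwise more than $2\rho$ apart. A *blocker* of a point is an element of $M$ within distance $\rho$ of it. Every listed point will have a blocker, and no element of $M$ can block two listed points.

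A class is *open at layer $j$* in each of three cases:

- it is the root;
- its element of $M$ blocks a point in a layer before $j$;
- its element of $M$ is the only blocker of a point in $X_j$.

Layer $j$ is *complete* if all points of the classes open at $j$ are within $2\rho$ of $X_1\cup\dots\cup X_j$. All layers except the last will be complete. Let $c_j$ count the points of $X_j$ with at least two blockers, and put
$$e_j=1+\sum_{z\in X_1\cup\dots\cup X_j}(\#\text{blockers of }z-1),\qquad e_0=1 .$$
Start with one empty layer, and repeat the applicable step.

*Grow.* Suppose layer $\ell$ is incomplete. Choose a point $z_0$ of an open class that is more than $2\rho$ from all listed points. If it has a blocker, add it to $X_\ell$. Otherwise swap.

*Swap.* Let $y_s$ be the element of $M$ in the class of $z_s$. While $y_s$ is the only blocker of a point of $X_\ell$, call that point $z_{s+1}$ and continue. Each $z_{s+1}$ was listed before $z_s$, so the sequence ends at some $z_t$. Replace the $y_s$ by the $z_s$ in $M$. The result is $\rho$-separated, because all blockers of the new points have been removed.

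If $z_t$ is in the root class, the root has been added. Otherwise $y_t$ blocks a point in an earlier layer. Since layer $\ell-1$ is complete, the class of $z_t$ is not open there. So $y_t$ blocks a point of $X_{\ell-1}$ that has at least two blockers. Delete layer $\ell$ and resume layer $\ell-1$.

A swap gives no remaining listed point a new blocker. Among those points, it only removes one blocker from a multiply blocked point of the layer being resumed. Thus the reason for which a listed point's class was open persists, and all invariants are preserved.

*Test.* Suppose layer $\ell$ is complete. Let $J$ be the classes open at $\ell$, and let $X$ be the listed points. Then $|J|-|X|=e_{\ell-1}-c_\ell$. If this is positive, return $J$, $X$, and the elements of $M$ in the classes of $J$ as $Y$. Otherwise $e_\ell\ge e_{\ell-1}+c_\ell\ge2e_{\ell-1}$, and we start a new empty layer.

Since $e_j\le m$, there are at most $1+\log_2m$ layers at any time. During its lifetime, a layer receives at most $m$ points, each with at most $m$ blockers. Every deletion of the next layer removes one of these blockers. So each layer starts at most $m^2+1$ successors, which gives the time bound. ∎

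## B Weighted Transversals

**Lemma 4.** Let $V_1,\dots,V_m$ be disjoint classes, and let $x\ge0$ be a vector on their union. Suppose every class and every ball of radius $4R$ has mass at most 1. For any integer weights $g$, of either sign, there is an $R$-separated partial transversal $M$ with $g(M)\ge g\cdot x$. It can be found in time $n^{O(\log n)}\mathrm{poly}(1+\max|g|)$.

*Proof.* Add to each class a dummy point of weight 0, at infinite distance from all other points, so that the class has mass exactly 1. We now seek a transversal.

Subtracting a constant from a whole class changes both sides of the desired inequality equally. So assume that the largest weight in each class is 0. We use induction on $\lfloor-g\cdot x\rfloor\ge0$.

Apply Lemma 3 with $\rho=2R$ to the points of weight 0 in each class. If it returns a transversal, we are done. Otherwise let $U$ be the union of the balls of radius $4R$ around $X$, let $V_J=\bigcup_{c\in J}V_c$, and put
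$$g'=g-\mathbf 1_U+\mathbf 1_{V_J}.$$
All points of weight 0 in $V_J$ lie in $U$, so $g'\le0$. Also $x(U)\le|X|\le|J|-1$, so $g'\cdot x\ge g\cdot x+1$. In particular, this case cannot occur at the base of the induction. Normalizing $g'$ again only increases $g'\cdot x$. So induction gives an $R$-separated transversal $M$ with $g'(M)\ge g'\cdot x$.

While some $y\in Y$ has no element of $M$ within distance $R$, let $y$ replace the element of $M$ in its class. This preserves separation. It does not decrease $g'(M)$, because $g'(y)=0$. Each $y$ enters at most once, since the points of $Y$ lie in distinct classes.

At the end, every $y\in Y$ has an element of $M$ within distance $R$. These elements are distinct because $Y$ is $2R$-separated, and they lie in $U$. Therefore $|M\cap U|\ge|J|-1\ge x(U)$, and
$$g(M)=g'(M)+|M\cap U|-|J|\ \ge\ g'\cdot x+x(U)-|J|=g\cdot x .$$
Finally, remove the dummy points. The recursion has depth $O(m(1+\max|g|))$. ∎

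## C Proof of Lemma 2

Let $x$ attain $f(5L)$. Let $(y_B)$ be an optimal dual solution at radius $L$. Thus $y\ge0$, $\sum_By_B=f(L)$, and $\pi(v):=\sum_{B\ni v}y_B\ge w(v)$ for all $v$.

Call a ball of radius $L$ *heavy* if $x(B)>\frac12$, and *light* otherwise. Put
$$a=\sum_{B\text{ heavy}}y_B(1-x(B)),\qquad b=\sum_{B\text{ light}}y_B(1-x(B)),\qquad \sigma=x\cdot(\pi-w).$$
Then
$$a+b+\sigma=f(L)-f(5L).\tag{1}$$

### C.1 Cells

Suppose two heavy balls on the same side have centers within $4L$. Both lie in one ball of radius $5L$, which has mass at most 1. So they intersect, and their centers are within $2L$. Hence having centers within $2L$ is an equivalence relation on the heavy balls of each side.

A *cell* $K$ is the union of an equivalence class. Its price $p_K$ is the sum of $y_B$ over that class. Distinct cells on the same side are more than $2L>5$ apart.

For a side-$i$ cell, let $K^+=\{v:d_i(v,K)\le5\}$. This set lies in a ball of radius $3L+5\le5L$, so $x(K^+)\le1$.

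Let $q_i(v)=p_K$ if $v$ lies in the side-$i$ cell $K$, and let $q_i(v)=0$ if it lies in no such cell. Put
$$q=q_1+q_2,\qquad s=\max(0,q-w),\qquad t_i(v)=\sum_{K\text{ on side }i,\ v\in K^+\setminus K}p_K .$$

### C.2 Serving Both Sides

For $\{i,j\}=\{1,2\}$, define $g_i=q_i-s-t_j$ on the union of the side-$i$ cells, and $g_i=0$ elsewhere. Apply Lemma 4 with these cells as classes, with the metric $d_j$, and with $R=5$. This is allowed because $4R\le5L$.

Before applying it, round $g_i$ down to multiples of $1/(4n)$ and scale to integers. These integers are polynomial in $n$ and $W$, since $|g_i|=O(f(L))=O(nW)$. We obtain a set $M_i$ that has at most one item in each side-$i$ cell, is 5-separated in $d_j$, and satisfies
$$g_i(M_i)\ge g_i\cdot x-\tfrac14 .\tag{2}$$

Call a side-$i$ cell $K$ *good* if $M_i$ meets $K$ and $M_j$ avoids $K^+\setminus K$. The good cells on side $i$ have total price at least $q_i(M_i)-t_i(M_j)$. Let $M_i'$ consist of the items of $M_i$ that lie in good side-$i$ cells.

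We merge the two sets as in the Mendelsohn–Dulmage theorem [7]. Choose $A_1\subseteq M_1'$ and $A_2\subseteq M_2'$ such that, for $\{i,j\}=\{1,2\}$,
$$A_i=\{v\in M_i':\text{the side-$i$ cell of $v$ contains no item of }A_j\}.$$
Each of these two rules reverses inclusion, so their composition is monotone. Iterating it from the empty set reaches a solution.

Put $M=A_1\cup A_2$. This set meets every good cell. It is also 5-separated:

- Two items of $A_i$ are separated in $d_j$ by Lemma 4, and in $d_i$ because they lie in different cells.
- Let $u\in A_i$ lie in the side-$i$ cell $K$, and let $v\in A_j$. Then $v\notin K$ by the definition of $A_i$, and $v\notin K^+\setminus K$ because $K$ is good. So $d_i(u,v)>5$. This holds for both $i$.

Since $w\ge q-s$,
$$w(M)\ge\sum_{K\text{ good}}p_K-s(M_1)-s(M_2)\ge g_1(M_1)+g_2(M_2).\tag{3}$$

### C.3 Bound on the Weight

Put $p=\sum_Kp_K$ and $\beta=\sum_Kp_K(1-x(K))$. Then $x\cdot q=p-\beta$. Also $x\cdot(t_1+t_2)\le\beta$, because $x(K^+)\le1$. Hence
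$$(g_1+g_2)\cdot x\ge p-2\beta-2\,x\cdot s .$$

Let $\pi'(v)$ be the sum of $y_B$ over the heavy balls containing $v$. Since $\pi'\le q$ and $\pi'\le\pi$, we have $s\le(q-\pi')+(\pi-w)$. Moreover $x\cdot(q-\pi')=a-\beta$. So $x\cdot s\le a-\beta+\sigma$.

Every light ball has $1-x(B)\ge\frac12$, so $p\ge f(L)-2b$. Combining these bounds with (1) gives
$$(g_1+g_2)\cdot x\ge f(L)-2(a+b+\sigma)=2f(5L)-f(L).$$
Together with (2) and (3), this proves the lemma. ∎

## D Proof of Lemma 1

Build a bipartite multigraph as follows. Side $i$ has an *inner* vertex for each ball $B_i(m,2)$ with $m\in M$. These balls are more than 1 apart. Side $i$ also has a private *outer* vertex for each item outside these balls. Each item is an edge between its two vertices. Then $M$ is a matching, and every outer vertex has degree one.

### D.1 A Hungarian Method with Deletions

We adapt the method of [10]. We maintain a set of *live* edges, a matching $N$ of live edges, integer vertex prices $p\ge0$, and integer levels $\theta_1,\theta_2\ge0$. They satisfy two invariants.

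- The prices at the ends of a live edge $v$ sum to at least $w(v)$. Equality holds on $N$. Edges with equality are *tight*.
- Unmatched inner vertices have price 0. Outer vertices on side $i$ have price exactly $\theta_i$ if unmatched, and at least $\theta_i$ if matched.

Initially all edges are live and $\theta_1=\theta_2=W$. Let $N=N_0$ be a maximum-weight matching among the edges with two inner ends, so that $w(N_0)\ge w(M)$. Egerváry's theorem [3, Ch. 17] supplies nonnegative integer prices on the inner vertices that cover these edges, are tight on $N_0$, and vanish on unmatched vertices. Give the outer vertices price $W$.

While some level is positive, choose a side $i$ with the larger level. Consider the alternating paths of tight live edges that start at an unmatched outer vertex of side $i$.

*Flip.* Suppose such a path ends at an unmatched vertex of the other side, or at a matched inner vertex of side $i$ with price 0. Flip the path. This matches one new outer vertex, or one on each side.

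For each newly matched outer vertex, say that of item $z$ on side $j$, delete every other live item of $B_j(z,1)$ whose side-$j$ vertex is outer. Give this ball the *charge* $\theta_1+\theta_2$.

Matched outer vertices stay matched, since they have degree one. No deleted item belongs to $N$, because otherwise $z$ would have been deleted earlier. Consequently, items of $N$ with outer vertices on side $j$ are pairwise more than 1 apart in $d_j$.

A flip increases $w(N)$ by $\theta_i$ if it matches one new outer vertex, and by $\theta_1+\theta_2$ if it matches two. In both cases the new charges total at most twice the increase.

*Reprice.* If no flip is possible, lower by 1 the prices of the reachable vertices on side $i$, including all starting vertices. Raise by 1 the prices of the reachable vertices on the other side, and lower $\theta_i$ by 1. The lowered prices were positive. The raised vertices are matched to lowered ones. A live edge from a lowered vertex to a vertex that is not raised had slack at least 1. So the invariants persist.

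There are at most $2n$ flips and $2W$ repricings. At the end, all unmatched vertices have price 0, so the prices sum to $w(N)$.

Consider an item that was deleted through side $j$ when the levels were $\theta_1,\theta_2$. Its side-$j$ vertex then had price $\theta_j$. The price of its other vertex subsequently fell by at most $\theta_{3-j}$. Hence its weight is at most the final price of that other vertex plus the charge of a ball containing it.

The items at any one vertex, and the items in any charged ball, have total mass at most 1 under every $x\in P(4)$. Therefore
$$f(4)\le w(N)+2\big(w(N)-w(N_0)\big)\le w(M)+3\big(w(N)-w(M)\big).\tag{4}$$

### D.2 Removing Boundary Conflicts

Form a multigraph on the disjoint union of $M$ and $N$. Join $m\in M$ to $v\in N$ by an edge labelled $i$ whenever $d_i(m,v)\le1$. Every node has at most one edge of each label. So the components are paths and cycles whose labels alternate.

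An item $v\in N$ is *loose on side $i$* if it has no edge labelled $i$. It is then of type *inner* or *outer*, according to its side-$i$ vertex. Each component has at most one item that is loose on side 1, and at most one that is loose on side 2. Indeed, if a nontrivial path has both ends in $N$, it has even length, so its two end edges have different labels.

The *gain* of a component $Q$ is $w(Q\cap N)-w(Q\cap M)$. The gains sum to $w(N)-w(M)\ge0$.

Choose one type for each side. Starting from $M$, replace $Q\cap M$ by $Q\cap N$ in every component of positive gain whose loose items have the chosen types. Every component is admitted by at least one of the four choices. So one choice gives a set $S$ with
$$w(S)\ge w(M)+\tfrac14\big(w(N)-w(M)\big).\tag{5}$$

It remains to check that $S$ is 1-separated. Fix a side $i$. An unreplaced item of $M$ and a selected item of $N$ lie in different components, so they are more than 1 apart. Now consider two selected items of $N$.

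- If both side-$i$ vertices are inner, the items lie in different balls $B_i(m,2)$, so they are more than 1 apart.
- If both are outer, the items are more than 1 apart by D.1.
- Otherwise, the outer item is more than 2 from $M$. If the two items were within distance 1, the inner item would be more than 1 from $M$. Both would then be loose on side $i$, with different types, which our choice excludes.

Inequalities (4) and (5) prove the lemma. ∎

## E Proofs of Theorems 1 and 2 and Corollary 1

### E.1 Theorem 1, Part 1

Let $x\in P(2500r)$. Apply Theorem 3 to large multiples of a nonnegative integer vector $w$. Since there are finitely many sets, some $r$-separated $S$ satisfies $w(S)\ge w\cdot x$.

Subsets of separated sets are separated, so the same holds for integer vectors $w$ of any sign. No rational hyperplane therefore separates $x$ from the convex hull of the $r$-separated sets. Hence $x$ lies in that hull. ∎

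### E.2 Fixing the Cardinality

**Claim.** Let $x\in P(5000r)$ with $x(V)=k\ge1$, and let $w:V\to\{0,\dots,W\}$. In time $n^{O(\log n)}\mathrm{poly}(W)$ one can find an $r$-separated set $S$ with $|S|=k$ and $w(S)>w\cdot x-1$.

*Proof.* Put $D=n+1$. For each integer $\lambda$ from $-DW$ to $nDW+1$, apply Theorem 3 at scale $2r$ to the weights $\max(0,Dw+\lambda)$. Discard the items of weight zero. This gives a $2r$-separated set $S_\lambda$ with
$$Dw(S_\lambda)+\lambda|S_\lambda|\ge D\,w\cdot x+\lambda k-\tfrac12 .$$
The first of these sets is empty. The inequality forces the last to have at least $k$ items. So there are consecutive sets $A=S_\lambda$ and $B=S_{\lambda+1}$ with $|A|<k\le|B|$.

Choose $\alpha\in(0,1]$ with $(1-\alpha)|A|+\alpha|B|=k$. Averaging the two inequalities gives
$$(1-\alpha)w(A)+\alpha w(B)\ge w\cdot x-\frac{n+1/2}{D}>w\cdot x-1 .$$

On the disjoint union of $A$ and $B$, join two items if they are within $r$ in either metric. Each item has at most one neighbour per metric, because both sets are $2r$-separated. The components are therefore paths and even cycles, and each component $Q$ has
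$$\delta_Q:=|Q\cap B|-|Q\cap A|\in\{-1,0,1\}.$$
Choosing $Q\cap A$ or $Q\cap B$ in each component always gives an $r$-separated set.

Consider the polytope of vectors $(\xi_Q)$ with $0\le\xi_Q\le1$ and $\sum_Q\delta_Q\xi_Q=k-|A|$. It contains $\xi\equiv\alpha$. It has integral vertices, since it has a single equation with coefficients in $\{-1,0,1\}$ and an integer right-hand side. A vertex maximizing $\sum_Q\xi_Q\big(w(Q\cap B)-w(Q\cap A)\big)$ gives the required set. ∎

### E.3 Theorem 1, Part 2

The case $k=0$ is trivial. Otherwise, applying the claim to large multiples of $w$ gives an $r$-separated $k$-set with $w(S)\ge w\cdot x$. Adding a constant to all weights changes both sides equally, so this holds for integer weights of any sign. The hyperplane argument of E.1 now applies. ∎

### E.4 Theorem 2 and Corollary 1

Maximize $w\cdot x$ over $x\in P(5000r)$ with $x(V)=k$. The indicator vector of every $10^4r$-separated $k$-set $O$ is feasible. The claim gives $w(S)>w(O)-1$, and integrality gives $w(S)\ge w(O)$. This proves Theorem 2.

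For Corollary 1, let $L^*$ be the least $L\ge0$ for which $P(L)$ has no vector of mass $k$, with $L^*=\infty$ if there is none. If finite, $L^*$ is zero or a pairwise distance. It can therefore be found by solving $O(n^2)$ linear programs.

Section 2 gives $d^*\le2L^*$, and Theorem 1 gives $d^*\ge L^*/5000$. If $L^*=0$, every $k$-set is optimal. Otherwise choose $0<r<L^*/5000$ so large that no pairwise distance lies strictly between $r$ and $L^*/5000$. The claim, with $w=0$, finds a $k$-set of diversity at least $L^*/5000\ge d^*/10^4$. ∎

## F Proof of Proposition 3

Put $\ell=2L+1$ and $\eta=1/(4\ell)$, and let $N\ge4\ell^2$ be even. For $i\in\mathbb Z_N$, take points $a_i,b_i,z_i$. The *terminals* $z_i$ carry the metric of a cycle with unit edges. All other distances between distinct points equal $N$. The pairs and their masses are as follows.

| Pair | Indices | Mass |
|---|---|---|
| $a_ib_i$ | all $i$ | $1-3\eta+\eta/\ell$ |
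| $z_ia_i$ | $i$ even | $2\eta$ |
| $z_ib_i$ | $i$ odd | $2\eta$ |
| $b_ia_{i-1}$ and $b_ia_{i+1}$ | $i$ even | $\eta$ each |

**Property 3.** The total mass is $N+N\eta/\ell\ge N+1$. A matching with more than $N$ pairs contains the new edges of an augmenting path for the matching $\{a_ib_i\}$. Every such path has the form $z_i\,a_i\,b_i\,a_j\,b_j\,z_j$ with $j=i\pm1$. Its two terminals are at distance 1.

**Property 1.** A ball of radius $L$ is either a single non-terminal point or an arc of $\ell$ terminals. The former carries mass at most 1, and the latter carries mass $2\eta\ell=\frac12$.

**Property 2.** Take $s$ single points and $u$ arcs, with $s+u=2t+1$. Let $\mu$ be the mass of the pairs inside their union.

If $u=0$, these pairs form a bipartite graph between the $a_i$ and the $b_i$. So $\mu\le\lfloor s/2\rfloor=t$.

If $u\ge2$, counting endpoints gives $\mu\le(s+u/2)/2\le t$.

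Let $u=1$. Suppose first that the single points form $q\ge1$ complete pairs $\{a_i,b_i\}$. Let $c$ count the cyclically adjacent indices among them. Then
$$\mu\le q+\eta\big(c+2\min(q,\ell)+q/\ell-3q\big).$$
If $q\le\ell$, then $c\le q-1$ and $q/\ell\le1$. If $q>\ell$, then $c\le q$ and $2\ell+q/\ell\le2q$. In both cases $\mu\le q$, which also holds trivially for $q=0$.

Now suppose there are $h$ further points whose partners are missing. Adding those partners increases the mass by at least $h(1-3\eta)\ge h/2$. The previous bound then gives $\mu\le(q+h)-h/2\le s/2=t$. ∎
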